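\documentclass{article}
\usepackage{microtype}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Symmetric Market Making Equilibria Can Stay Far from the\\ Competitive Price with Two Correlated Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Market makers rarely quote only one asset. In Singh's dynamic auction model, $N$ market makers generate Almgren-Chriss price impact, and the price approaches the competitive one as $N$ grows. This paper shows that the conclusion can fail with two assets. Each asset receives an independent order flow of Singh's type. The market makers have risk aversion $\gamma$ and observe only valuations, prices and their own inventories. We find an explicit threshold for the correlation of the valuations. Below it, for large $N$, an equilibrium of Almgren-Chriss form lies within $O(\gamma/N^2)$ of the competitive price in discounted root mean square. Above it, every symmetric pure Nash equilibrium, however nonlinear or path dependent, is at distance at least $c\gamma$, with $c>0$ independent of $N$. When the liquidity traders' targets are Brownian motions, we construct an equilibrium at distance $O(\gamma)$ for every $N\geq3$. The order of the lower bound therefore cannot be improved.
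\end{abstract}

\section{Introduction}
A trader who executes a portfolio pays for price impact in several assets at once. Selling one asset also lowers the prices of similar assets, because the market makers who absorb the sale now carry a risk that those assets share. The usual description of these costs is the multivariate Almgren-Chriss model \cite{AC01}. If liquidity traders sell at the vector rate $\cN_t$ and have sold $S_t$ so far, the prices are
\begin{equation*}
p_t = \text{fundamental value} - \Gamma S_t - \Lambda \cN_t .
\end{equation*}
The matrix $\Gamma$ is permanent impact and the matrix $\Lambda$ is temporary impact.

For one asset, Singh \cite{Sin21} derives this formula from a game in which $N$ market makers submit demand schedules. His Theorem 3.5 gives a linear symmetric equilibrium for each $N\geq3$. His Proposition 5.4 shows that its price converges to the price that price-taking market makers would set. He leaves the other equilibria of the game aside as intractable.

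This paper asks how far the two results extend. We place several copies of Singh's market side by side, with independent order flows and correlated valuations. The market makers see what Singh's Definition 3.1 lets them see: valuations, past prices and their own inventories. In particular, they cannot tell a rival's trades from those of the liquidity traders. We allow every symmetric pure strategy, with no assumption of linearity, smoothness or Markov structure.

For two assets, the outcome depends on a single comparison. Let $\rho$ be the discount rate, let $\phi_i,\psi_i$ be the two mean reversion speeds of the flow in asset $i$, and put $P_i=(\rho+\phi_i)(\rho+\psi_i)$. The critical correlation between the valuations is
\begin{equation}\label{eq:threshold}
\varrho^* = \frac{2\sqrt{P_1P_2}}{P_1+P_2}.
\end{equation}
It is less than one whenever $P_1\neq P_2$. The paper has three findings. In each of them, distances between price processes are discounted root mean square distances, and $\gamma$ is the risk aversion of one market maker.

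Firstly, if the absolute correlation is below $\varrho^*$, then Singh's picture survives. For large $N$ there is an equilibrium of Almgren-Chriss form. The competitive price concession has size $\gamma/N$, and the equilibrium differs from it by $O(\gamma/N^2)$.

Secondly, if the absolute correlation is above $\varrho^*$, then every symmetric pure equilibrium is at distance at least $c\gamma$ from the competitive price, for all $N\geq 2$. This is the main result. The error is of order at least $N$ times the competitive concession itself. In Singh's competitive limit, where $\gamma=N\gamma_0$, the distance grows at least linearly in $N$.

Finally, the order of this bound is the right one. If $\psi_1=\psi_2=0$, so that the liquidity traders' targets are Brownian motions, we construct an equilibrium at distance $O(\gamma)$ for every $N\geq3$ and every correlation in $(-1,1)$. Singh assumes $\psi_i>0$. The first two findings cover that case, but we do not know whether it has any equilibrium above the threshold when $N$ is large.

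The reason for the failure is that above the threshold the competitive price can be manipulated by rapid round trips in a long-short portfolio. This alone only rules out the competitive price itself. The work lies in showing that no correction of moderate size can repair it. Second order optimality forces the present value of the correction to respond to news about the flow by a fixed amount. First order optimality forces that present value to be small, of relative order $1/N$. A process that responds strongly to news and yet stays small must be pulled back by a large drift, and this drift is the correction to the price.

\subsection{Related Literature}
Three bodies of work are relevant. The first studies auctions in demand schedules, following \cite{KM89} and \cite{Kyl89}, from which we take the device of optimizing against the residual supply. Dynamic versions include \cite{Vay99}, \cite{RW15}, \cite{DZ17} and \cite{KOW18}. These papers, like the closest one \cite{Sin21}, study linear equilibria. Nonlinear equilibria with several assets are analyzed in \cite{GMT23}, in one period. Competition can fail with many traders when they speculate on private information \cite{LK17}, a motive that is absent here. We are not aware of an earlier lower bound on the distance to the competitive price that covers all nonlinear and path dependent symmetric equilibria of a dynamic auction of this kind.

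The second concerns price manipulation. That an impact matrix must be positive semidefinite to exclude profitable round trips is known from \cite{HS04}, \cite{AKS16} and \cite{SL19}. Instabilities in execution games with several assets are studied in \cite{CL20}. In these results the impact model is given, so a manipulable model can be discarded. Here the manipulable matrix is produced by competitive risk sharing, of the kind studied for one asset in \cite{BEM21}, and the question is what strategic market makers can put in its place.

The third supplies our tools. Expressing incentives through the martingale representation of payoffs is the method of \cite{San08} and, with a persistent hidden state, of \cite{Wil11}. The estimate in the appendix is a weighted form of the standard one for backward equations \cite{EPQ97}. The construction borrows an idea from \cite{LS97} and \cite{BB04}: a stochastic integral can be tracked uniformly with an integrand of finite variation.

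\section{The Dynamic Model}
This section sets up the game, defines equilibrium and states the main theorem. The proof is in Section 3, and Section 4 returns to the case of two assets.

\subsection{The Model}
There are $k$ assets and $N\geq2$ market makers. The filtration $\{\mathcal F_t\}$ is the augmented filtration of two independent $k$-dimensional Brownian motions $B^D$ and $B$. The common valuation follows $dD_t=\mu\,dt+\Sigma^{1/2}dB^D_t$, where $\Sigma$ is positive definite. In asset $i$ the liquidity traders sell at rate $\cN^i_t$, where
\begin{equation*}
dS^i_t=\cN^i_t\,dt,\qquad \cN^i_t=-\phi_i(S^i_t-\tilde S^i_t),\qquad d\tilde S^i_t=-\psi_i\tilde S^i_t\,dt+\sigma_i\,dB^i_t,
\end{equation*}
with $\phi_i,\sigma_i>0$ and $\psi_i\geq0$. All inventories and targets start at zero. Write $\Phi=\diag(\phi_i)$, $\Psi=\diag(\psi_i)$, $K_0=\Phi\Psi$ and $K_1=\Phi+\Psi$.

Fix $\rho,\gamma>0$. For progressively measurable processes we use the notation
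\begin{equation*}
\ip{f}{g}=\int_0^\infty e^{-\rho t}f_t\cdot g_t\,dt,\qquad \|g\|^2=\E\ip gg,\qquad (\cR g)_t=\E_t\int_t^\infty e^{-\rho(s-t)}g_s\,ds .
\end{equation*}
If $h_0=0$ and $\|\dot h\|,\|g\|<\infty$, then $\|h\|$ and $\|\cR g\|$ are finite, and Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\ip hg=\E\ip{\dot h}{\cR g}.
\end{equation}

A market maker who buys at rate $q_t$ holds $X_t=\int_0^tq_s\,ds$. Her objective is the vector form of the one in \cite{Sin21},
\begin{equation*}
J=\E\int_0^\infty e^{-\rho t}\Big(-q_t\cdot(p_t-D_t)+\mu\cdot X_t-\frac\gamma2X_t\cdot\Sigma X_t\Big)dt .
\end{equation*}
Call $F_t=D_t+\mu/\rho-p_t$ the \textbf{concession}. By \eqref{eq:fubini},
\begin{equation}\label{eq:J}
J=\E\Big[\ip qF-\frac\gamma2\ip X{\Sigma X}\Big].
\end{equation}
A price taker is content to hold $S/N$ exactly when the concession is $F^*=\frac\gamma N\Sigma\cR S$. The corresponding price $p^*$ is the \textbf{competitive price}. For $k=1$ and $\gamma=N\gamma_0$ it is the limit in \cite[Proposition 5.4]{Sin21}. With $M=\diag(1/P_i)$ and $P_i=(\rho+\phi_i)(\rho+\psi_i)$, the dynamics give
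\begin{equation}\label{eq:RS}
\cR S=M\big((\rho+K_1)S+\cN\big),\qquad \cR\cN=M(\rho\cN-K_0S).
\end{equation}
Hence
\begin{equation*}
F^*=\frac\gamma N\big(\Gamma^*S+\Lambda^*\cN\big),\qquad \Gamma^*=\Sigma M(\rho+K_1),\qquad \Lambda^*=\Sigma M .
\end{equation*}

\subsection{Equilibrium Concept}
A market maker's demand schedule may depend on past valuations, past prices and her own past inventory. Suppose all but one of the market makers use the same pure strategy. We take it that these rivals, who have identical histories and submit identical schedules, trade equal amounts, and that their strategy determines the price. The price is then a function of the valuations and of the rivals' common inventory path. We describe the strategy by this function.

\begin{defn}
A \textbf{quoting rule} is a Borel map $(t,D,Z)\mapsto f_t(D,Z)\in\R^k$, defined for continuous paths $D$ and $Z$, whose value at time $t$ depends only on the paths up to time $t$. A market maker who follows the rule and has inventory path $Z/N$ trades at the concession $f_t(D,Z)$.
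\end{defn}

Every rule can be implemented with the affine, strictly decreasing schedules of \cite{Sin21}, one for each asset. A market maker submits the schedule
\begin{equation*}
D_t+\mu/\rho-p=f_t(D,NX)+q-\dot X_{t-},
\end{equation*}
where $\dot X_{t-}$ is the left derivative of her inventory, set to zero where it does not exist. The last two terms cancel for almost every $t$.

If the remaining market maker holds $X$, each rival holds $(S-X)/(N-1)$. It is convenient to describe her choice by the process $h$ defined by $NX=S+(N-1)h$. Then
\begin{equation}\label{eq:dev}
Z=S-h,\qquad NX=Z+Nh,\qquad F_t=f_t(D,Z).
\end{equation}
Thus the rivals behave as though the liquidity traders had sold $Z$, and following the rule corresponds to $h=0$. We write $z=\dot Z$.

\begin{defn}
A progressively measurable trading rate $q$ is \textbf{admissible} against $f$ if $\|q\|<\infty$ and $\E\int_0^\infty e^{-\rho t}|q_t\cdot F_t|\,dt<\infty$, with $F$ given by \eqref{eq:dev}. The rule $f$ is a \textbf{symmetric equilibrium} if $q=\cN/N$ is admissible and maximizes \eqref{eq:J} among admissible rates. Its price $p$ is the one with concession $f_t(D,S)$.
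\end{defn}

The definition lets a deviator observe the flow. The deviations used for the lower bound need no such privilege. She can follow the rule on a notional inventory $Z/N$ and add a market order $\dot h$, after which she knows $S=Z+h$.

One difference from \cite{Sin21} should be noted. In the response problem of his Proposition 4.2, the rivals continue to quote on the true $S$ after a deviation. Here they use only the information in his Definition 3.1, which does not separate $S$ from $h$. Our results do not address a market in which the liquidity traders' flow is published.

\subsection{Equilibrium Characterization}
A rule has \textbf{Almgren-Chriss form} if $f_t(D,Z)=\Gamma Z_t+\Lambda z_t$ for constant matrices $\Gamma$ and $\Lambda$.

\begin{thm}\label{thm:main}
Fix $k$, $\rho$, $\Sigma$ and $(\phi_i,\psi_i,\sigma_i)_{i\leq k}$, and let $H=\Sigma M+M\Sigma$. There are positive constants $c$, $C$ and $N_0$, depending only on these parameters, such that the following hold for all $\gamma>0$.
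\begin{enumerate}
\item If $H$ is positive definite and $N\geq N_0$, there is a symmetric equilibrium of Almgren-Chriss form with $\|p-p^*\|\leq C\gamma/N^2$.
\item If $H$ has a negative eigenvalue, then for every $N\geq2$ every symmetric equilibrium satisfies
\begin{equation*}
\|p-p^*\|\geq c\gamma .
\end{equation*}
If also $N\geq N_0$, no symmetric equilibrium has Almgren-Chriss form.
\item If $\psi_1=\cdots=\psi_k=0$, then for every $N\geq3$, whatever the eigenvalues of $H$, there is a symmetric equilibrium with $\|p-p^*\|\leq C\gamma$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{thm:main}}
We begin with two normalizations. Multiplying $\gamma$ and $f$ by the same constant multiplies $J$ by that constant, so we may take $\gamma=N$. The three bounds then read $C/N$, $cN$ and $CN$. Changing the unit of each share replaces $H$ by a congruent matrix, so we may also take $\phi_i\sigma_i=1$. The state $x=(S,\cN)$ then satisfies
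\begin{equation}\label{eq:state}
dx_t=\bK x_t\,dt+(0,dB_t),\qquad x_0=0,\qquad \bK=\begin{pmatrix}0&\mathrm{Id}\\-K_0&-K_1\end{pmatrix},
\end{equation}
and by \eqref{eq:J} and \eqref{eq:dev} the deviator's payoff is given by
\begin{equation}\label{eq:NJ}
NJ=\E\Big[\ip{z+N\dot h}{F}-\frac12\ip{Z+Nh}{\Sigma(Z+Nh)}\Big].
\end{equation}
Below, $C$ denotes a constant that depends only on the parameters fixed in the theorem. Its value may change from line to line.

\subsection{Linear Rules}
\begin{lem}\label{lem:linear}
For $N\geq3$ the equations
\begin{equation}\label{eq:coef}
(N-1)(\Gamma-\Gamma^*)=-\Gamma^\top MK_0,\qquad (N-1)(\Lambda-\Lambda^*)=\Lambda^\top+\rho\,\Gamma^\top M
\end{equation}
have a unique solution $(\Gamma_N,\Lambda_N)$, and $|\Gamma_N-\Gamma^*|+|\Lambda_N-\Lambda^*|\leq C/N$. A symmetric equilibrium of Almgren-Chriss form must have these coefficients. Against a rule of the form $F=\Gamma_NZ+\Lambda_Nz+G$, an admissible deviation earns
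\begin{equation}\label{eq:linpay}
NJ=J_0+\E\Big[\ip{z+N\dot h}{G}-(N-1)\ip{\dot h}{\Gamma_Nh+\Lambda_N\dot h}-\frac{(N-1)^2}2\ip h{\Sigma h}\Big],
\end{equation}
where $J_0$ does not depend on $h$.
\end{lem}

\begin{proof}
The operator norm of $MK_0$ is less than one. So the first equation is a fixed point problem for a contraction with constant at most $1/2$, and given $\Gamma$ the same is true of the second. This gives existence, uniqueness and the estimate.

Now put $F=\Gamma Z+\Lambda z+G$ in \eqref{eq:NJ}, with arbitrary $\Gamma$ and $\Lambda$, and expand in $h$. The result has the form \eqref{eq:linpay} plus a term linear in $h$. By \eqref{eq:fubini} that term is
\begin{equation*}
\E\ip{\dot h}{(N-1)(\Gamma S+\Lambda\cN-F^*)-\Lambda^\top\cN-\Gamma^\top\cR\cN}.
\end{equation*}
For $t>0$ the Gaussian vector $x_t$ is nondegenerate. Hence, by \eqref{eq:RS}, the linear term vanishes for all $h$ if and only if \eqref{eq:coef} holds. When $G=0$, its vanishing is necessary for $h=0$ to be optimal.
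\end{proof}

Suppose $H$ is positive definite. Since $H=\Lambda^*+\Lambda^{*\top}$, the quadratic form
\begin{equation*}
\dot h\cdot(\Gamma_Nh+\Lambda_N\dot h)+\frac{N-1}2h\cdot\Sigma h
\end{equation*}
is nonnegative for large $N$. By \eqref{eq:linpay} with $G=0$, the choice $h=0$ is then optimal. This proves part 1. The lemma also shows that any equilibrium of Almgren-Chriss form with $N\geq3$ has $\|F-F^*\|\leq C/N$. So the last sentence of part 2 will follow from the lower bound.

\subsection{The Lower Bound}
Let $f$ be a symmetric equilibrium with concession $F$. We may assume $\|F\|<\infty$, since otherwise there is nothing to prove. We know nothing about the regularity of $f$, so we use deviations that can be absorbed into a change of measure.

Call $\theta$ a \textbf{test drift} if it is deterministic, bounded and compactly supported, or if $\theta=\xi1_{(s,t]}$ with $\xi$ a bounded function of the path of $B$ up to time $s$. Given such a $\theta$, let $h$ solve
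\begin{equation*}
\ddot h+K_1\dot h+K_0h=\theta,\qquad h_0=\dot h_0=0,
\end{equation*}
and put $\bh=(h,\dot h)$. The semigroup $e^{t\bK}$ is bounded, so $\bh$ is bounded. Define
\begin{equation*}
I_t=\int_0^t\theta\cdot dB,\qquad I=I_\infty,\qquad \Pi=\ip\cN F-\frac12\ip S{\Sigma S},\qquad U=\ip{\dot h}F-\ip h{\Sigma S}.
\end{equation*}

\begin{lem}\label{lem:variation}
For every test drift,
\begin{equation}\label{eq:foc}
\E[I\,\Pi]=N\,\E[U].
\end{equation}
For every deterministic test drift,
\begin{equation}\label{eq:soc}
\E\Big[\Big(I^2-\int_0^\infty|\theta_t|^2dt\Big)\Pi\Big]-2N\,\E[IU]-N^2\ip h{\Sigma h}\leq0 .
\end{equation}
\end{lem}

\begin{proof}
Under the deviation $\epsilon h$, the pair $(Z,z)$ solves \eqref{eq:state} with $B$ replaced by $\hat B=B-\epsilon\int_0^\cdot\theta\,dt$. Moreover, $\theta$ is the same function of $\hat B$ as it is of $B$. By Girsanov's theorem, the law of $(D,Z,h)$ is therefore the law of $(D,S,h)$ under the density $L_\epsilon=\exp(-\epsilon I-\frac12\epsilon^2\int_0^\infty|\theta|^2dt)$. So \eqref{eq:NJ} becomes
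\begin{equation*}
NJ=\E\Big[L_\epsilon\Big(\Pi+N\epsilon U-\frac{N^2\epsilon^2}2\ip h{\Sigma h}\Big)\Big].
\end{equation*}
By H\"older's inequality, the integrals defining $\Pi$ and $U$ converge absolutely in $L^{3/2}$. The density and its derivatives in $\epsilon$ have all moments, locally uniformly in $\epsilon$. Hence the deviation is admissible and the payoff is smooth in $\epsilon$. The two claims are the first and second order conditions at $\epsilon=0$.
\end{proof}

Both conditions are affine in $F$, with coefficients that depend only on $B$. Since $B^D$ is independent of $B$, they remain true when $F$ is replaced by its optional projection on the filtration of $B$. Make this replacement, work in that filtration for the rest of the subsection, and put $G=F-F^*$. The projection does not increase $\|G\|$, so it suffices to prove $\|G\|\geq cN$.

For a process $g$ with $\|g\|<\infty$, the martingale representation theorem defines $\cD g$ by
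\begin{equation*}
d(\cR g)_t=\big(\rho(\cR g)_t-g_t\big)dt+(\cD g)_t\,dB_t .
\end{equation*}
Lemma \ref{lem:energy} in the appendix provides a weight $w=w(x)\in(0,1]$, comparable to $(1+|x|^2)^{-1}$, with the following property. For $\alpha\in\{0,1,2\}$ and $\|g\|_\alpha^2=\E\ip{w^\alpha g}{g}$,
\begin{equation}\label{eq:energy}
\|\cD g\|_\alpha^2\leq4\,\E\ip{w^\alpha\cR g}{g},\qquad \|\cD g\|_\alpha\leq C\|g\|_\alpha .
\end{equation}

The central object is the present value of the correction $G$ along the response of the flow to a shock,
\begin{equation*}
y_t=(A^0_t,A_t)=\E_t\int_t^\infty e^{-\rho(s-t)}e^{(s-t)\bK^\top}(0,G_s)\,ds .
\end{equation*}
Since $e^{t\bK}$ is bounded, $\|y\|\leq C\|G\|$. By Fubini's theorem $y=\cR(\bK^\top y+(0,G))$, that is,
\begin{equation}\label{eq:y}
A^0=\cR(-K_0A),\qquad A=\cR(G+A^0-K_1A).
\end{equation}
Let $\bQ=\cD(\bK^\top y+(0,G))$ be the $2k\times k$ diffusion matrix of $y$, with upper block $Q^0$ and lower block $Q$. By \eqref{eq:energy}, $\|\bQ\|<\infty$. Applying It\^o's formula to $e^{-\rho t}\bh_t\cdot y_t$ and to $e^{-\rho t}x_t\cdot y_t$ gives
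\begin{align}
\ip{\dot h}G&=\ip\theta A+\int_0^\infty e^{-\rho t}\,\bh_t\cdot\bQ_t\,dB_t,\label{eq:hG}\\
\ip\cN G&=\int_0^\infty e^{-\rho t}\tr Q_t\,dt+\int_0^\infty e^{-\rho t}(A_t+\bQ_t^\top x_t)\cdot dB_t.\label{eq:nG}
\end{align}
There are no boundary terms, because $\bh_0=x_0=0$ and $e^{-\rho T}\E|y_T|^2\to0$. The random variable $\sup_te^{-\rho t/2}|x_t|$ has all moments. So the Burkholder-Davis-Gundy inequality shows that both stochastic integrals are martingales bounded in $L^{3/2}$.

The next three lemmas compare $A$, $\bQ$ and $G$. The first says that $A$ is small.

\begin{lem}\label{lem:small}
We have
\begin{equation}\label{eq:rep}
\Pi=\E\Pi+N\int_0^\infty e^{-\rho t}A_t\cdot dB_t
\end{equation}
and $(N-1)\|A\|_2\leq C(1+\|\bQ\|_1)$.
\end{lem}

\begin{proof}
Let $\pi_t=\cN_t\cdot F^*_t-\frac12S_t\cdot\Sigma S_t$, a quadratic form in $x_t$ that does not depend on $N$. Then $\Pi=\int_0^\infty e^{-\rho t}\pi_t\,dt+\ip\cN G$, so \eqref{eq:nG} gives
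\begin{equation*}
\Pi=\E\Pi+\int_0^\infty e^{-\rho t}\,\Xi_t\cdot dB_t,\qquad \Xi=A+\bQ^\top x+\cD(\pi+\tr Q).
\end{equation*}
Hence $\E[I\,\Pi]=\E\ip\theta\Xi$. On the other hand, \eqref{eq:fubini} gives $\E\ip{\dot h}{F^*}=\E\ip h{\Sigma S}$, and so $\E U=\E\ip{\dot h}G=\E\ip\theta A$ by \eqref{eq:hG}. Since \eqref{eq:foc} holds for all drifts $\xi1_{(s,t]}$, we conclude that $\Xi=NA$ almost everywhere. This proves \eqref{eq:rep} and shows that
\begin{equation*}
(N-1)A=\bQ^\top x+\cD(\pi+\tr Q).
\end{equation*}
Because $w|x|^2\leq C$, we have $\|\bQ^\top x\|_2\leq C\|\bQ\|_1$. By \eqref{eq:energy} and $w\leq1$, we have $\|\cD(\pi+\tr Q)\|_2\leq C(1+\|\bQ\|_1)$.
\end{proof}

The second says that $\bQ$ is not small. This is the only place where the hypothesis on $H$ is used.

\begin{lem}\label{lem:large}
If $H$ has a negative eigenvalue, then $\|\bQ\|_1\geq c_0$, where $c_0>0$ depends only on the parameters fixed in the theorem.
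\end{lem}

\begin{proof}
Let $\theta$ be deterministic, and write $\bar\bQ_t=\E\bQ_t$, with blocks $\bar Q^0_t$ and $\bar Q_t$. We have $I^2-\int|\theta|^2dt=2\int I_t\theta_t\cdot dB_t$. By \eqref{eq:rep}, the first term of \eqref{eq:soc} therefore equals $2N\int_0^\infty e^{-\rho t}\theta_t\cdot\E[I_tA_t]\,dt$. Next, \eqref{eq:state} gives $\E[Ix_t]=\bh_t$. Together with \eqref{eq:hG}, this yields
\begin{equation*}
\E[IU]=\int_0^\infty e^{-\rho t}\theta_t\cdot\E[I_tA_t]\,dt+\ip\bh{\bar\bQ\theta}+\ip{\dot h}{\Gamma^*h+\Lambda^*\dot h}-\ip h{\Sigma h}.
\end{equation*}
The terms containing $\E[I_tA_t]$ cancel in \eqref{eq:soc}, which becomes
\begin{equation}\label{eq:soc2}
\ip h{\bar Q^0\theta}+\ip{\dot h}{\bar Q\theta}+\ip{\dot h}{\Gamma^*h+\Lambda^*\dot h}+\frac{N-2}2\ip h{\Sigma h}\geq0 .
\end{equation}

Fix a unit vector $v$ with $v\cdot\Lambda^*v<0$ and a nonzero real function $\chi\in C_c^\infty(0,1)$. Put $\eta_t=\chi_te^{\mathrm i\omega t}/\omega$. Apply \eqref{eq:soc2} to $h=v\operatorname{Re}\eta$ and to $h=v\operatorname{Im}\eta$, each of which comes from a deterministic test drift, and add the two inequalities. As $\omega\to\infty$ we have, uniformly in $t$,
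\begin{equation*}
\operatorname{Re}(\overline{\dot\eta}\,\ddot\eta)\to\chi\dot\chi,\qquad |\dot\eta|^2\to\chi^2,\qquad \operatorname{Re}(\overline\eta\,\ddot\eta)\to-\chi^2,\qquad \operatorname{Re}(\overline\eta\,\dot\eta)\to0,\qquad |\eta|^2\to0 .
\end{equation*}
Letting $\omega\to\infty$ with $N$ fixed gives
\begin{equation*}
\int_0^1e^{-\rho t}\,v\cdot\Big(\chi_t\dot\chi_t\,\bar Q_t+\chi_t^2\big(\bar Q_tK_1-\bar Q^0_t\big)\Big)v\,dt\ \geq\ |v\cdot\Lambda^*v|\int_0^1e^{-\rho t}\chi_t^2\,dt .
\end{equation*}
No dependence on $N$ is left in the coefficients. Thus $\E\int_0^1|\bQ_t|\,dt$ is at least a positive constant. By the Cauchy-Schwarz inequality it is at most $\|\bQ\|_1\big(\E\int_0^1e^{\rho t}w_t^{-1}dt\big)^{1/2}\leq C\|\bQ\|_1$.
\end{proof}

The third says that these two facts are compatible only if $G$ is large.

\begin{lem}\label{lem:interp}
We have $\|\bQ\|_1^2\leq C\|A\|_2\|G\|$.
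\end{lem}

\begin{proof}
Apply the first inequality in \eqref{eq:energy}, with $\alpha=1$, to both equations in \eqref{eq:y}. This gives
\begin{equation*}
\|\bQ\|_1^2\leq4\,\E\ip{wA}{G+A^0-K_1A-K_0A^0}\leq C\|wA\|\big(\|G\|+\|y\|\big).
\end{equation*}
Now use $\|wA\|=\|A\|_2$ and $\|y\|\leq C\|G\|$.
\end{proof}

Combining Lemmas \ref{lem:small}, \ref{lem:large} and \ref{lem:interp}, we obtain
\begin{equation*}
\|G\|\geq\frac{(N-1)\|\bQ\|_1^2}{C(1+\|\bQ\|_1)}\geq\frac{c_0^2}{C(1+c_0)}(N-1).
\end{equation*}
This proves part 2.

\subsection{An Equilibrium Attaining the Bound}
Now let $\Psi=0$ and $N\geq3$, so that $d\cN_t=-\Phi\cN_t\,dt+dB_t$. In this case $\Gamma_N=\Gamma^*=\Sigma/\rho$, and hence $\E\ip{\dot h}{\Gamma_Nh}=\frac12\E\ip h{\Sigma h}$. Write $\Lambda=\Lambda_N$, which is bounded uniformly in $N$. We use a rule $F=\Gamma_NZ+\Lambda z+G$. By \eqref{eq:linpay}, the deviator maximizes $\E\int_0^\infty e^{-\rho t}\ell_t\,dt$, where
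\begin{equation}\label{eq:ell}
\ell=(z+N\dot h)\cdot G-(N-1)\dot h\cdot\Lambda\dot h-\frac{N(N-1)}2h\cdot\Sigma h .
\end{equation}
The middle term can be positive. We choose $G$ so as to outweigh it without disturbing the first order condition.

\medskip\noindent\textbf{The rule.} Let $j_0\geq1$ be a large constant, to be chosen independently of $N$, and put $\bar\nu=2Nj_0$. For each asset the market makers keep three scalar accounts $(j,a,b)$, started at $(j_0,0,j_0/\rho)$. We drop the asset index. Given the accounts and the current value of $z$, define
\begin{gather*}
\nu=(N-2)j,\qquad m=(N-1)a+\nu z,\qquad r=b+(N-1)az+\frac\nu2z^2,\qquad \zeta=r-\frac{j+j_0}{2\rho},\\
g_1=1-\zeta^2-\frac{m^2}{\bar\nu^2},\qquad g_2=1-m^2,\qquad \beta=6\bar\nu^2\Big(\frac1{g_1}+\frac1{g_2}\Big).
\end{gather*}
The accounts solve the ordinary differential equations
\begin{equation}\label{eq:ode}
\begin{aligned}
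dj/dt&=-\rho(j-j_0)+2\rho(\rho+1)\zeta,\\
(N-1)\,da/dt&=-\beta m-(N-2)(dj/dt-\phi j)z,\\
db/dt&=\rho b-\frac N2j+(N-1)zG-\frac N2\kappa z^2,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:G}
\kappa=(\rho+2\phi)j-dj/dt,\qquad G=\kappa z+(\rho+\phi)a-da/dt .
\end{equation}
After substitution, the right sides of \eqref{eq:ode} are smooth functions of $(j,a,b,z)$ on the region where $g_1,g_2>0$.

Let $\tau$ be the supremum of the times $T$ such that $Z$ is $C^1$ on $[0,T]$ and, for every asset, \eqref{eq:ode} has a solution on $[0,T]$ with $g_1,g_2>0$. Set $\tau=0$ if there is no such time. Before $\tau$, the components of $G$ are given by \eqref{eq:G}. After $\tau$, put
\begin{equation}\label{eq:after}
G_t=\Lambda(\hat z_t-z_t),\qquad \hat z_t=e^{-\Phi(t-\tau)}z^*,\qquad z^*_i=\liminf_{s\uparrow\tau}z^i_s,
\end{equation}
with $z^*_i=0$ if $\tau=0$ or the limit inferior is infinite. The value of $G$ at the single time $\tau$ is immaterial. This defines a quoting rule, and $\tau$ is a stopping time for every deviation.

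Before $\tau$ we have $|\zeta|,|m|<1$. The first equation in \eqref{eq:ode} then gives $|j-j_0|\leq2(\rho+1)$ and $|dj/dt|\leq4\rho(\rho+1)$. For large $j_0$ it follows that
\begin{equation}\label{eq:bounds}
\frac{j_0}2\leq j\leq2j_0,\qquad 0<\nu\leq\bar\nu,\qquad \frac{\rho j_0}2\leq\kappa\leq Cj_0,\qquad |a|\leq1+2j_0|z| .
\end{equation}

\begin{lem}\label{lem:onpath}
If $h=0$, then $\tau=\infty$ almost surely and $\|G\|\leq C(j_0)N$, where $C(j_0)$ does not depend on $N$.
\end{lem}

\begin{proof}
Here $dz=-\phi z\,dt+dB$ for each asset. It\^o's formula and \eqref{eq:ode} give $dm=-\beta m\,dt+\nu\,dB$. They also show that $r$ has diffusion coefficient $m$ and drift
\begin{equation*}
\rho b-j+(N-1)(\rho+\phi)az+\frac{\rho+2\phi}2\nu z^2-\phi zm=\rho r-j .
\end{equation*}
With the equation for $j$, this gives $d\zeta=-\zeta\,dt+m\,dB$.

Consider $\mathcal L=-\log g_1-\bar\nu^{-2}\log g_2$, which is nonnegative and starts at zero. The drift of $-\log g_1$ is
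\begin{equation*}
\frac{-2\zeta^2+\nu^2/\bar\nu^2+m^2-2\beta m^2/\bar\nu^2}{g_1}+\frac{2m^2(\zeta+\nu/\bar\nu^2)^2}{g_1^2}\ \leq\ 2+\frac{(3-12+8)m^2}{g_1^2}.
\end{equation*}
Here we used $-2\zeta^2+\nu^2/\bar\nu^2\leq2g_1+2m^2$, $g_1\leq1$ and $\beta\geq6\bar\nu^2/g_1$. Since $1/g_2\leq1+m^2/g_2^2$, the drift of $-\bar\nu^{-2}\log g_2$ is
\begin{equation*}
\frac{\nu^2-2\beta m^2}{\bar\nu^2g_2}+\frac{2\nu^2m^2}{\bar\nu^2g_2^2}\ \leq\ 1+\frac{(1-12+2)m^2}{g_2^2}.
\end{equation*}
So the drift of $\mathcal L$ is at most $3-m^2(g_1^{-2}+g_2^{-2})$.

On bounded time intervals, the solution of \eqref{eq:ode} stays in a compact subset of its domain as long as $\mathcal L$ stays bounded, and it can then be continued. Let $\tau_R$ be the first time that $\mathcal L$ reaches $R$. Optional stopping gives
\begin{equation*}
R\,\mathbb P(\tau_R\leq T)+\E\int_0^{T\wedge\tau_R}m^2(g_1^{-2}+g_2^{-2})\,dt\leq3T .
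\end{equation*}
Letting $R\to\infty$ shows that the solution exists for all time, for each asset, and that $\|\beta m\|^2\leq216\,\bar\nu^4/\rho$. By \eqref{eq:ode}, \eqref{eq:G} and \eqref{eq:bounds},
\begin{equation*}
|G|\leq Cj_0(1+|z|)+\frac{\beta|m|}{N-1}.
\end{equation*}
Since $\bar\nu=2Nj_0$, the claim follows.
\end{proof}

Next we bound what a deviator can earn once she has triggered \eqref{eq:after}.

\begin{lem}\label{lem:after}
There is a constant $C_1$, independent of $N$ and $j_0$, such that for every admissible deviation, on $\{\tau<\infty\}$,
\begin{equation*}
\E_\tau\int_\tau^\infty e^{-\rho(t-\tau)}\ell_t\,dt\leq C_1\Big(1+N|h_\tau|^2+\frac{|\cN_\tau|^2}N+N|\cN_\tau-z^*|^2\Big).
\end{equation*}
\end{lem}

\begin{proof}
For $t\geq\tau$ put $\delta=\cN-\hat z$, so that $d\delta=-\Phi\delta\,dt+dB$ and $G=\Lambda(\dot h-\delta)$. Then \eqref{eq:ell} becomes
\begin{equation*}
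\ell=\dot h\cdot u-\cN\cdot\Lambda\delta-\frac{N(N-1)}2h\cdot\Sigma h,\qquad u=\Lambda^\top\cN-(N-1)\Lambda\delta .
\end{equation*}
We have $u=\cR u'$ after $\tau$, where $u'=\Lambda^\top(\rho+\Phi)\cN-(N-1)\Lambda(\rho+\Phi)\delta$. By Fubini's theorem,
\begin{equation*}
\E_\tau\int_\tau^\infty e^{-\rho(t-\tau)}\dot h\cdot u\,dt=-h_\tau\cdot u_\tau+\E_\tau\int_\tau^\infty e^{-\rho(t-\tau)}h\cdot u'\,dt .
\end{equation*}
Completing the square gives $h\cdot u'-\frac{N(N-1)}2h\cdot\Sigma h\leq C(|\cN|^2/N^2+|\delta|^2)$. Since $\cN$ and $\delta$ are Ornstein-Uhlenbeck processes, the conditional payoff is therefore at most
\begin{equation*}
C\Big(1+|h_\tau||\cN_\tau|+N|h_\tau||\delta_\tau|+\frac{|\cN_\tau|^2}{N^2}+|\delta_\tau|^2+|\cN_\tau||\delta_\tau|\Big).
\end{equation*}
The claim follows from Young's inequality and $\delta_\tau=\cN_\tau-z^*$.
\end{proof}

\begin{prop}\label{prop:verify}
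If $j_0$ is large enough, independently of $N$, then $h=0$ is optimal. Its payoff is $\E\ip\cN G=kj_0/\rho$.
\end{prop}

\begin{proof}
Fix an admissible deviation. For each asset and $t<\tau$ define
\begin{equation*}
V=\frac N2j\cN^2+Na\cN+b .
\end{equation*}
The accounts are $C^1$ in time. By It\^o's formula, \eqref{eq:ode} and \eqref{eq:G},
\begin{equation}\label{eq:dV}
d(e^{-\rho t}V)=-e^{-\rho t}\Big((z+N\dot h)G+\frac N2\kappa\dot h^2\Big)dt+e^{-\rho t}N(j\cN+a)\,dB .
\end{equation}
Substituting $\cN=z+\dot h$ in the definition of $V$ gives
\begin{equation*}
V=r+j\Big(\frac{z^2}{N-1}+\frac N{N-1}z\dot h+\frac N2\dot h^2\Big)+\frac{m(z+N\dot h)}{N-1}.
\end{equation*}
For $N\geq3$, the middle term in the parentheses is in absolute value at most $\sqrt3/2$ times the sum of the other two. The last term of $V$ is at least $-2-z^2/N-N\dot h^2$, and $r\geq j_0/(2\rho)-1$. Hence
\begin{equation*}
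V\geq\frac{j_0}{2\rho}-3+\Big(\frac{j_0}{32}-1\Big)\Big(\frac{z^2}N+N\dot h^2\Big).
\end{equation*}
Restore the asset index and put $W=C_1N|h|^2+\sum_iV^i$. For large $j_0$ we obtain
\begin{equation}\label{eq:W}
W\geq C_1\Big(1+N|h|^2+\frac{|\cN|^2}N+kN|\dot h|^2\Big)\qquad\text{on }[0,\tau).
\end{equation}
We also take $j_0$ so large that the initial value $W_0=kj_0/\rho$ is at least $C_1$.

By \eqref{eq:ell} and \eqref{eq:dV}, for $t<\tau$,
\begin{equation}\label{eq:dW}
e^{-\rho t}W_t+\int_0^te^{-\rho s}(\ell_s+\Delta_s)\,ds=W_0+\mathcal M_t .
\end{equation}
Here $\mathcal M$ is the sum of the stochastic integrals in \eqref{eq:dV}, stopped at $\tau$, and
\begin{equation*}
\Delta=\frac N2\sum_i\kappa_i(\dot h^i)^2+(N-1)\dot h\cdot\Lambda\dot h+\frac{N(N-1)}2h\cdot\Sigma h+C_1N\big(\rho|h|^2-2h\cdot\dot h\big).
\end{equation*}
By \eqref{eq:bounds}, $\Delta\geq0$ once $\rho j_0/4\geq|\Lambda|+C_1/\rho$. This fixes $j_0$.

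Admissibility and \eqref{eq:bounds} imply that $\ell$ and $\Delta 1_{[0,\tau)}$ are integrable against $e^{-\rho t}dt\,d\mathbb P$, and that $\mathcal M$ is bounded in $L^2$. So \eqref{eq:dW} shows that $e^{-\rho t}W_t$ has a finite limit $W^*\geq0$ as $t\uparrow\tau$. Put $W^*=W_0$ if $\tau=0$. Then
\begin{equation}\label{eq:stopped}
\E\Big[\int_0^\tau e^{-\rho t}\ell_t\,dt+W^*\Big]\leq W_0 .
\end{equation}
On $\{0<\tau<\infty\}$, finiteness of $W^*$ and \eqref{eq:W} show that $z$ is bounded before $\tau$. It follows that $|\cN_\tau-z^*|^2\leq k\limsup_{t\uparrow\tau}|\dot h_t|^2$. By \eqref{eq:W} and Lemma \ref{lem:after},
\begin{equation*}
W^*\geq\E_\tau\int_\tau^\infty e^{-\rho t}\ell_t\,dt .
\end{equation*}
The same holds on $\{\tau=0\}$, because there $h_\tau=\cN_\tau=z^*=0$ and $W_0\geq C_1$. It is trivial on $\{\tau=\infty\}$. Thus no admissible deviation earns more than $W_0$.

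The choice $h=0$ is admissible and has $\tau=\infty$, by Lemma \ref{lem:onpath}. For this choice $\Delta=0$. Also $W$ is bounded by a multiple of $1+|\cN|^2$, so $W^*=0$. Hence \eqref{eq:stopped} holds with equality.
\end{proof}

The rule is therefore a symmetric equilibrium. By Lemmas \ref{lem:linear} and \ref{lem:onpath}, it satisfies $\|F-F^*\|\leq CN$. This proves part 3 and completes the proof of Theorem \ref{thm:main}.

\section{Equilibrium Analysis}

\subsection{Price Analysis}
With one asset $H$ is a positive number, so part 1 of the theorem applies. Each of Singh's markets, taken alone, thus has equilibria that approach the competitive price under our information structure as well. The failure appears only when two of them are joined.

\begin{prop}
Let $k=2$, let $\varrho$ be the correlation of the two valuations, and let $\varrho^*$ be given by \eqref{eq:threshold}. If $|\varrho|<\varrho^*$, part 1 of Theorem \ref{thm:main} applies. If $|\varrho|>\varrho^*$, part 2 applies.
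\end{prop}

\begin{proof}
The diagonal entries of $H$ are positive, and
\begin{equation*}
\det H=\Sigma_{11}\Sigma_{22}\bigg(\frac4{P_1P_2}-\varrho^2\Big(\frac1{P_1}+\frac1{P_2}\Big)^2\bigg).\qedhere
\end{equation*}
\end{proof}

The threshold need not be high. If $\rho=1$, $\phi_1=\psi_1=1$ and $\phi_2=\psi_2=19$, then $\varrho^*=20/101$. Any nonzero correlation is above the threshold once the two flows differ enough in speed. For an example covered by all three parts of the theorem, take $\rho=1$, $\psi_1=\psi_2=0$, $\phi_1=1$ and $\phi_2=17$, so that $\varrho^*=3/5$. For large $N$, the smallest distance to the competitive price among symmetric equilibria is $O(\gamma/N^2)$ when $|\varrho|<3/5$. It is of exact order $\gamma$ when $3/5<|\varrho|<1$.

The two factors in $\Lambda^*=\Sigma M$ explain the threshold. The matrix $M$ converts current flow into a forecast of future inventory, and the matrix $\Sigma$ converts inventory into a price. Selling in the slow asset is expected to continue, so it moves both prices a great deal. Selling in the fast asset moves both prices very little. Someone who buys a little of the slow asset while selling a lot of the fast one therefore raises the price at which most of her volume trades. By reversing direction quickly she collects this gain with almost no inventory. That is why her risk aversion disappears in the limit taken in Lemma \ref{lem:large}.

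\subsection{Cost Analysis}
The lower bound concerns the size of price deviations. It does not bound the liquidity traders' expected cost $\E\ip\cN F$ from below at the same order, and in general no such bound holds. In the equilibrium of part 3, Lemma \ref{lem:linear} and Proposition \ref{prop:verify} give
\begin{equation*}
\E\ip\cN{F-F^*}=\frac\gamma N\Big(\frac{kj_0}\rho+O\Big(\frac1N\Big)\Big).
\end{equation*}
The expected cost is thus within a constant factor of its competitive level, even when prices are at distance of order $\gamma$ from theirs. The large part of the correction is the term $\beta m/(N-1)$, and $m$ reverts to zero at a rate of order at least $N^2$. Prices fluctuate rapidly, and most of the fluctuation averages out over a smooth order.

This equilibrium serves to show that the bound is sharp, and we do not offer it as a description of actual quoting. It relies on exact knowledge of the volatility of the flow, and on the threat \eqref{eq:after}, which is not required to be sequentially rational. The lower bound holds for every symmetric Nash equilibrium, so it also holds under any refinement.

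\section{Conclusion}
Singh's derivation of Almgren-Chriss impact and of its competitive limit extends to several assets when $\Sigma M+M\Sigma$ is positive definite and $N$ is large. When this matrix has a negative eigenvalue, no symmetric pure equilibrium of the anonymous game comes closer to the competitive price than a constant times $\gamma$, however many market makers there are. For Brownian targets, this order is attained.

Three cases remain open. The first is the boundary, where the matrix is positive semidefinite and singular. The second is existence above the threshold when some $\psi_i>0$. The third is asymmetric or mixed equilibria. Randomized quoting yields convergence to the competitive schedule in the limit order model of \cite{BG13}, and it would be interesting to know whether it can do so here.

\begin{thebibliography}{KOW18}
\bibitem[AC01]{AC01} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk} 3 (2001).
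\bibitem[AKS16]{AKS16} A. Alfonsi, F. Kl\"ock and A. Schied. Multivariate transient price impact and matrix-valued positive definite functions. \emph{Mathematics of Operations Research} 41 (2016).
\bibitem[BB04]{BB04} P. Bank and D. Baum. Hedging and portfolio optimization in financial markets with a large trader. \emph{Mathematical Finance} 14 (2004).
\bibitem[BEM21]{BEM21} P. Bank, I. Ekren and J. Muhle-Karbe. Liquidity in competitive dealer markets. \emph{Mathematical Finance} 31 (2021). arXiv:1807.08278.
\bibitem[BG13]{BG13} S. Baruch and L. R. Glosten. Flickering quotes. Working paper (2013).
\bibitem[CL20]{CL20} F. Cordoni and F. Lillo. Instabilities in multi-asset and multi-agent market impact games. arXiv:2004.03546 (2020).
\bibitem[DZ17]{DZ17} S. Du and H. Zhu. What is the optimal trading frequency in financial markets? \emph{Review of Economic Studies} 84 (2017).
\bibitem[EPQ97]{EPQ97} N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. \emph{Mathematical Finance} 7 (1997).
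\bibitem[GMT23]{GMT23} S. Glebkin, S. Malamud and A. Teguia. Illiquidity and higher cumulants. \emph{Review of Financial Studies} 36 (2023).
\bibitem[HS04]{HS04} G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. \emph{Econometrica} 72 (2004).
\bibitem[KM89]{KM89} P. D. Klemperer and M. A. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica} 57 (1989).
\bibitem[KOW18]{KOW18} A. S. Kyle, A. A. Obizhaeva and Y. Wang. Smooth trading with overconfidence and market power. \emph{Review of Economic Studies} 85 (2018).
\bibitem[Kyl89]{Kyl89} A. S. Kyle. Informed speculation with imperfect competition. \emph{Review of Economic Studies} 56 (1989).
\bibitem[LK17]{LK17} J. Lee and A. S. Kyle. Information and competition with speculation and hedging. Working paper (2017).
\bibitem[LS97]{LS97} S. Levental and A. V. Skorohod. On the possibility of hedging options in the presence of transaction costs. \emph{Annals of Applied Probability} 7 (1997).
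\bibitem[RW15]{RW15} M. Rostek and M. Weretka. Dynamic thin markets. \emph{Review of Financial Studies} 28 (2015).
\bibitem[San08]{San08} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Review of Economic Studies} 75 (2008).
\bibitem[Sin21]{Sin21} A. Singh. A model of market making and price impact. arXiv:2101.01388 (2021).
\bibitem[SL19]{SL19} M. Schneider and F. Lillo. Cross-impact and no-dynamic-arbitrage. \emph{Quantitative Finance} 19 (2019). arXiv:1612.07742.
\bibitem[Vay99]{Vay99} D. Vayanos. Strategic trading and welfare in a dynamic market. \emph{Review of Economic Studies} 66 (1999).
\bibitem[Wil11]{Wil11} N. Williams. Persistent private information. \emph{Econometrica} 79 (2011).
\end{thebibliography}

\section{Appendix: A Stochastic Calculus Lemma}
We work in the filtration of $B$, with $x=(S,\cN)$ as in \eqref{eq:state}. Define
\begin{equation*}
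\mathcal E(x)=|\cN|^2+|\cN+K_1S|^2+2S\cdot K_0S,\qquad \varepsilon=\frac\rho{8k+32},\qquad w=\frac1{1+\varepsilon\mathcal E(x)} .
\end{equation*}
The quadratic form $\mathcal E$ is positive definite, so $w$ is comparable to $(1+|x|^2)^{-1}$. Along $\dot x=\bK x$ its derivative is $-2\cN\cdot K_1\cN-2S\cdot K_0K_1S\leq0$. In particular $e^{t\bK}$ is bounded for $t\geq0$, as was used in Section 3.

\begin{lem}\label{lem:energy}
Let $g$ be progressively measurable with $\|g\|<\infty$, and let $\alpha\in\{0,1,2\}$. Then
\begin{equation*}
\rho\|\cR g\|_\alpha^2+\|\cD g\|_\alpha^2\leq4\,\E\ip{w^\alpha\cR g}g\qquad\text{and}\qquad\|\cD g\|_\alpha\leq\frac4{\sqrt\rho}\|g\|_\alpha .
\end{equation*}
\end{lem}

\begin{proof}
The process $\mathcal E(x_t)$ has drift at most $2k$, and its diffusion coefficient has norm at most $2\sqrt{2\mathcal E}$. We also have $\varepsilon w\sqrt{\mathcal E}\leq\sqrt\varepsilon/2$. By It\^o's formula and convexity, $w^\alpha$ therefore has drift at least $-4k\varepsilon w^\alpha$, and its diffusion coefficient has norm at most $\sqrt{8\varepsilon}\,w^\alpha$.

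Put $Y=\cR g$. The drift of $e^{-\rho t}w^\alpha|Y|^2$ is at least
\begin{equation*}
e^{-\rho t}w^\alpha\Big((\rho-4k\varepsilon)|Y|^2+|\cD g|^2-2\sqrt{8\varepsilon}\,|Y||\cD g|-2Y\cdot g\Big)\ \geq\ e^{-\rho t}w^\alpha\Big(\frac\rho2|Y|^2+\frac12|\cD g|^2-2Y\cdot g\Big).
\end{equation*}
On each interval $[0,T]$ the local martingale part is a true martingale, because $\sup_{t\leq T}|Y_t|$ and $\big(\int_0^T|\cD g|^2dt\big)^{1/2}$ are square integrable. By Jensen's inequality,
\begin{equation*}
e^{-\rho T}\E|Y_T|^2\leq\frac1\rho\,\E\int_T^\infty e^{-\rho t}|g_t|^2dt\to0 .
\end{equation*}
Taking expectations and letting $T\to\infty$ proves the first inequality. The second follows from it, since $4\,\E\ip{w^\alpha Y}g\leq\rho\|Y\|_\alpha^2+\frac4\rho\|g\|_\alpha^2$.
\end{proof}

\end{document}
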